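# Limits of Persistent Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how weak correlations can be if one is to find the variables that are correlated in each of $m\ge2$ treatments. There are $p$ normal variables, at most $q=o(p)$ of them are correlated in any one treatment, and the number $n$ of samples is fixed. The persistent-correlation screen of Hero and Rajaratnam operates at correlations $\rho$ for which $(1-\rho^2)^{-(n-2)/2}$ has order $p^{1+1/m}$. When the partners of a persistent variable need not be persistent, we show that their screen, suitably tuned, is rate optimal. When the treatments share one block of correlated variables, the screen is suboptimal by a power of $p$. We locate the true limit, including its constant, at order $p^{2/m}q^{1-2/m}$. Below this limit no screen improves on making no discoveries. Above it, for row-sparse correlations, almost all persistent variables can be found. For two treatments a polynomial time screen attains the limit, lowering the exponent $3/2$ to the optimal value $1$. For three or more treatments the limit lies where almost every variable has spurious partners. We show that statistics built from small groups of variables, including motif counts, cannot lower the exponent below $1$.

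## 1 Introduction

Consider the task of finding, among very many variables, the few that are strongly correlated with some other variable under each of several treatments. A gene, for example, may be co-expressed with one partner under one treatment and with a different partner under another. The object that persists is then the variable, and no individual correlation coefficient need persist.

Hero and Rajaratnam [9] introduced this problem for a fixed number $n$ of samples and a growing number $p$ of variables. Their screen retains a variable if its largest absolute sample correlation exceeds a threshold in all $m$ treatments. They showed that the mean number of false discoveries has a finite limit when the threshold $\rho$ makes $p^{1+1/m}(1-\rho^2)^{(n-2)/2}$ converge. This calibrates one procedure, and leaves open whether another procedure could find weaker correlations.

We answer this question for the sparse models of [9, Sec. 4.3]. Correlation strength is measured by a quantity $K$, asymptotically proportional to $(1-\rho^2)^{-(n-2)/2}$. Roughly, $K$ is the number of unrelated variables among which a true partner can still be recognized. Let $q$ bound the number of correlated variables in a treatment. The answer depends on whether the partners of a persistent variable are themselves persistent.

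If partners may be transient, consistent screening is possible exactly when $K\gg p(p/q)^{1/m}$, and the screen of [9] achieves this. For bounded $q$ this is their rate $p^{1+1/m}$.

If the same variables are correlated in every treatment, the critical value falls to
$$K_*=p^{2/m}(q/e)^{1-2/m}. \tag{1.1}$$
Our main result is that every screen fails completely when $K\le(1-\epsilon)K_*$. Conversely, when $K\ge(1+\epsilon)K_*$, one screen succeeds for all correlation matrices with a bounded number of non-zero entries per row. Arbitrary correlations within the block are allowed once $K/K_*\to\infty$.

For two treatments $K_*=p$, and we attain this value in polynomial time by following walks that alternate between the treatments. For $m\ge3$ we have $K_*=o(p)$, so recovery is possible at correlations that almost every unrelated variable exceeds by chance in every treatment. Our procedure in this range uses exhaustive search. We prove that a broad class of simpler statistics fails whenever $K\le p^{1-\epsilon}$.

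Later work on correlation screening [10, 20] extended the false discovery approximations of [9] to hubs and partial correlations. Minimax bounds for detecting a correlated group in a single sample are given in [3]. To our knowledge no lower bound was available for persistent screening.

Mathematically, the closest work concerns planted subgraphs. Mossel et al. [16] relate all-or-nothing transitions in Erdős–Rényi graphs to first moment thresholds. Their general results give sharp constants for dense or very small subgraphs, and exponents for others. Hou and Liu [12] study hidden sparse graphs with weighted edges. Planted paths are treated in [15], and planted cycles on a fixed fraction of the vertices by Gaudio et al. [8]. The threshold in [8] is attained in polynomial time and tends to average degree one as that fraction vanishes, which parallels $K_*=p$. These models have conditionally independent edges, whereas sample correlations are inner products in a fixed dimension and are dependent around cycles. Our upper bounds must also hold uniformly over an unknown correlation structure. Gaussian matching problems [5, 14, 19] have similar dependence, but their aim is to match the observations rather than to locate a small hidden set.

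Several of our tools come from this literature. The main lower bound combines the planting trick [1] with a truncated moment calculation, as in [16]. The computational bound adapts the low-degree framework [11, 18], with conditioning on the absence of dense subgraphs as in [6].

The paper is organized as follows. Section 2 defines the models and the quantity $K$. Section 3 gives the statistical limits, and Section 4 treats computation. All proofs are in the Supplemental Materials.

## 2 Preliminaries

Fix $n\ge3$ and $m\ge2$, and write $[p]=\{1,\dots,p\}$. Limits are taken as $p\to\infty$. The parameters $\rho\in(0,1)$ and $q$ depend on $p$, and $2\le q=o(p)$ throughout.

The $n\times p$ data matrices $\mathbb X^1,\dots,\mathbb X^m$ are independent. The rows of $\mathbb X^t$ are i.i.d. normal with unknown means, unknown positive variances, and correlation matrix $\boldsymbol\Gamma^t=(\gamma^t_{ij})$. Centering and normalizing column $i$ gives its U-score $\mathbf U^t_i$, a point of the unit sphere in $\mathbb R^{n-1}$. The sample correlations are $r^t_{ij}=\langle\mathbf U^t_i,\mathbf U^t_j\rangle$. A variable that is uncorrelated with all others in treatment $t$ has a uniform U-score in that treatment, independent of all other U-scores.

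**Sparse models.** Let $Q_t=\{i:\gamma_{ij}^t\ne0\text{ for some }j\ne i\}$. The *persistent set* is $S=Q_1\cap\dots\cap Q_m$. We use three nested classes of tuples $(\boldsymbol\Gamma^1,\dots,\boldsymbol\Gamma^m)$.

- $\Theta^+$ (transient partners allowed): for every $t$, $|Q_t|\le q$ and $\max_{j\ne i}|\gamma^t_{ij}|\ge\rho$ for all $i\in Q_t$.
- $\Theta$ (common block): in addition, $Q_1=\dots=Q_m=S$.
- $\Theta_k$ (row-sparse common block), for fixed $k\ge2$: in addition, each row of each $\boldsymbol\Gamma^t$ has at most $k$ non-zero entries.

In $\Theta_2$ each treatment divides $S$ into independent correlated pairs.

**Screens and their risk.** A *screen* is a subset $\hat S\subset[p]$ computed from the U-scores, possibly with randomization and with knowledge of $q$ and $\rho$. This covers every procedure that is invariant to the location and scale of each column. Its risk over a class is
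$$\mathcal R(\hat S,\Theta)=\sup_{\Theta}\ q^{-1}E|\hat S\,\triangle\,S|.$$
The infimum over screens is denoted $\mathcal R^*(\Theta)$. The empty screen has risk at most one. The screen of [9] with threshold $\rho_0$ is
$$\hat S=\Big\{i:\ \max_{j\ne i}|r^t_{ij}|>\rho_0\ \text{ for all }t\Big\}. \tag{2.1}$$

**Likelihood ratio and resolution.** Take two variables with correlation $\pm\rho$, the sign being uniformly random. The law of their U-scores is invariant under a common orthogonal transformation and under a change of sign of either score. Its density relative to two independent uniform scores is therefore the likelihood ratio of $r^2$. By Fisher's formula [17, Sec. 5.2] this is
$$L(r)=(1-\rho^2)^{(n-1)/2}\,{}_2F_1\big(\tfrac{n-1}2,\tfrac{n-1}2;\tfrac12;\rho^2r^2\big), \tag{2.2}$$
which increases with $|r|$. Define
$$w^t_{ij}=\log L(r^t_{ij}),\qquad D=E_\rho\log L(r),\qquad K=e^D.$$
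Thus $D$ is a Kullback–Leibler divergence. We call $K$ the *resolution*. Lemma 1 shows that, as $\rho\to1$,
$$K\sim\nu_n(1-\rho^2)^{-(n-2)/2},\qquad 
\nu_n=\frac{\sqrt\pi\,\Gamma(n-\frac32)}{\Gamma(\frac{n-1}2)^2}\,
e^{-(n-\frac32)[\psi(n-\frac32)-\psi(\frac{n-1}2)]}, \tag{2.3}$$
where $\psi$ is the digamma function. For example, $\nu_3=4\pi e^{-3}$ and $\nu_4=3e^{-5/3}$.

## 3 Persistent correlation screening

### 3.1 Discoveries with transient partners

We begin with the case in which (2.1) is rate optimal. Put $K^+=p(p/q)^{1/m}$.

**Proposition 1.** *If $K/K^+\to\infty$, the screen (2.1) with a suitable threshold has $\mathcal R(\hat S,\Theta^+)\to0$. If $K=O(K^+)$, then $\liminf\mathcal R^*(\Theta^+)>0$.*

In the hard instances each persistent variable has $m$ private partners, each of which is correlated in only one treatment. The common block model excludes such instances.

### 3.2 A lower bound for a common block

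The following is the main result. Recall $K_*$ from (1.1).

**Proposition 2.** *Let $q\to\infty$ and $\limsup K/K_*<1$. Then*
$$\mathcal R^*(\Theta_2)\to1,$$
*and hence the same holds for $\Theta_k$ and $\Theta$. Moreover, there is a prior on $\Theta_2$ with $|S|\ge q-1$ under which, for every fixed $A$ and every screen,*
$$E\big[\,|\hat S\cap S|\;\mathbf 1\{|\hat S|\le Aq\}\big]=o(q). \tag{3.1}$$

By (3.1), a screen with familywise error rate $\alpha$ has average power at most $\alpha+o(1)$ under this prior. The same power is obtained by ignoring the data and reporting all variables with probability $\alpha$.

The value $K_*$ has a counting interpretation. There are about $(ep/q)^q(q/e)^{mq/2}$ ways to choose $S$ and $m$ pairings of it, and each of the $mq/2$ pairs carries information $D$. The logarithm of the count equals the total information when $K=K_*$.

### 3.3 A screen that attains the bound

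The next screen requires each discovery to have its partners among the discoveries. A *linked set* is a set $T\subset[p]$ together with maps $f_1,\dots,f_m:T\to T$ that have no fixed points. For $V\subset T$, call the link $(i,t)\in V\times[m]$ *mutual* if $f_t(i)\in V$ and $f_t(f_t(i))=i$. Otherwise call it *loose*. Let $c(V)$ be the number of loose links plus the number of connected components of the graph that the mutual links form on $V$.

Given parameters $\tau,B,\eta$, the linked set is *admissible* if
$$\sum_{i\in V}\sum_{t=1}^m\big(w^t_{i f_t(i)}-\tau\big)+B\,c(V)\ge0
\quad\text{for all }V\subset T\text{ with }|V|\ge\eta q. \tag{3.2}$$
The *block screen* reports a largest admissible set of size at most $q$.

**Proposition 3.** *Let $q\to\infty$. With suitable parameters the block screen satisfies:*

1. *$\mathcal R(\hat S,\Theta_k)\to0$ if $\liminf K/K_*>1$;*
2. *$\mathcal R(\hat S,\Theta)\to0$ if $K/K_*\to\infty$.*

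The term $Bc(V)$ provides adaptation to the unknown structure. If $S$ splits into many small groups, some unions of these groups have low scores by chance, and the term excuses them. False sets with large $c(V)$ are too rare to benefit.

By Props. 2 and 3, the minimax risk over $\Theta_k$ jumps from one to zero at the critical correlation
$$\rho_*=\sqrt{1-\left(\frac{\nu_n}{p^{2/m}(q/e)^{1-2/m}}\right)^{2/(n-2)}}. \tag{3.3}$$
Precisely, for every fixed $\epsilon>0$, it tends to one if $1-\rho^2\ge(1+\epsilon)(1-\rho_*^2)$ and to zero if $1-\rho^2\le(1-\epsilon)(1-\rho_*^2)$.

## 4 Persistent screening with limited computation

### 4.1 Screening by alternating walks

The next screen uses only treatments 1 and 2. A *walk of type* $t\in\{1,2\}$ from $i$ is a sequence $i=i_0,i_1,\dots,i_\ell$ with $i_{h-1}\ne i_h$. Its steps are assigned treatments $t_1=t$, $t_2=3-t$, $t_3=t$, and so on. Given $\tau$ and $B\ge0$, the walk is *viable* if
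$$\sum_{h=1}^j\big(w^{t_h}_{i_{h-1}i_h}-\tau\big)\ge-B\qquad\text{for all }j\le\ell.$$
The *walk screen* reports $i$ if, for each of the two types, some viable walk from $i$ visits a variable twice.

**Proposition 4.** *The walk screen can be computed from the $w^t_{ij}$ in $O(p^5)$ operations. If $\lambda=pe^{-\tau}<1$, then throughout $\Theta$*
$$E|\hat S\setminus S|\le\frac{2\lambda^2}{(1-\lambda)^3}\Big(e^B+e^{2B}\frac{q^2}p\Big). \tag{4.1}$$
*With suitable $\tau$ and $B$ the following hold.*

1. *If $q\to\infty$ and $\liminf K/p>1$, then $\mathcal R(\hat S,\Theta_k)\to0$.*
2. *If $K/p\to\infty$, then $\mathcal R(\hat S,\Theta)\to0$. If also $q=O(\sqrt p)$, the probability of any false discovery tends to zero.*

For $m=2$ the exact threshold (3.3) is therefore attained in polynomial time. For $q=O(\sqrt p)$, the improvement from $p^{3/2}$ to $p$ holds under the familywise criterion used in [9].

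### 4.2 A lower bound for screening by small motifs

The conclusion of [9] proposes screening for larger motifs, such as chains and triangles. Say that a statistic has *order at most* $\Delta$ if it is a sum of bounded functions, each depending on the U-scores of at most $\Delta$ variables across all treatments. This includes all weighted counts of motifs with at most $\Delta$ vertices. It also includes all polynomials of degree at most $\Delta/2$ in the entries of thresholded correlation matrices.

**Proposition 5.** *Let $q\to\infty$ and $K\le p^{1-\epsilon}$, where $0<\epsilon\le\frac12$ is fixed. There is $c=c(m,\epsilon)>0$ such that all statistics $g_1,\dots,g_p$ of order at most $c\min(q,\sqrt p)$ satisfy*
$$\sup_{\Theta_2}\ \frac1q\sum_{i=1}^pE\big(g_i-\mathbf 1\{i\in S\}\big)^2\ge1-o(1).$$

Such statistics are asymptotically no better than $g_i\equiv0$. For $m\ge3$ this is evidence of a gap between the statistical and computational limits. It is not a proof that every polynomial time screen fails.

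There is also an informal reason to expect a gap. Divide the sphere of each treatment into about $K$ cells, so that a variable becomes a hyperedge on $m$ cells. A set that is paired in every treatment then resembles an even cover. The relation $p\asymp q(K/q)^{m/2}$ is the scaling of Feige's hypergraph Moore bound [7], and related planted structures underlie the cryptosystems in [2, 4].

Table 1 collects the rates.

| Setting | Exponent $\alpha$ |
|---|---|
| Calibration of (2.1) in [9] | $1+1/m$ |
| Transient partners, best screen (Prop. 1) | $1+(1-\beta)/m$ |
| Common block, walk screen and barrier for low order statistics (Props. 4, 5) | $1$ |
| Common block, best screen (Props. 2, 3) | $\beta+2(1-\beta)/m$ |

*Table 1. For $q=p^\beta$ with $0<\beta<1$, the critical scale is $K=p^{\alpha}$, that is, $1-\rho^2\asymp p^{-2\alpha/(n-2)}$.*

## 5 Conclusions

We have determined how far the persistent-correlation screen of Hero and Rajaratnam can be improved for normal samples of fixed size. It is rate optimal when partners may be transient. With a common block the optimal rate is polynomially better, and under bounded row-sparsity there is an all-or-nothing transition at (3.3). For two treatments that transition is reached in polynomial time. We have not determined whether the transition remains sharp for arbitrary dependence inside the block, nor the best constant attainable in polynomial time when $m\ge3$.

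# Supplemental Materials

## A Proofs of Propositions

### A.1 Definitions and fundamental lemmas

The letter $C$ denotes constants depending only on $n$ and $m$, and $p$ is taken sufficiently large. Expectation under independent uniform U-scores is $E_0$, and $\chi=E_0L(r)^2$. By rotation invariance, integrating $L(r_{ij})$ over either one of its two U-scores gives one.

The classes shrink as $\rho$ increases, and $K$ is continuous in $\rho$ and tends to infinity as $\rho\to1$. In proving a lower bound we may therefore increase $K$. In particular, $\rho\to1$ may be assumed in every proof. In all priors, the non-zero off-diagonal correlations are $\pm\rho$ with independent uniform signs, which are integrated out.

For a model in $\Theta$, *partner maps* are maps $f_t:S\to S$ with $f_t(i)\ne i$ and $|\gamma^t_{if_t(i)}|\ge\rho$. They exist by the definition of $\Theta$. Write $\xi_{it}=D-w^t_{if_t(i)}$.

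**Lemma 1.** *Relation (2.3) holds. For $\rho$ close to one:*

*(a) $L\le CK$, $\chi\le CK$ and $E_0L^{1/2}\le CK^{-1/2}$.*

*(b) For a pair with correlation $\gamma=\pm\rho$, the score $w=\log L(r)$ satisfies $Ee^{s(D-w)}\le e^{Cs^2}$ for $|s|\le\frac12$. If $|\gamma|\ge\rho$, the same holds for $0\le s\le\frac12$.*

*(c) For $\epsilon>0$ there is $s=s(n,k,\epsilon)>0$ such that, for every model in $\Theta_k$, all partner maps, every $I\subset S\times[m]$ and every $x\ge0$,*
$$P\Big(\sum_{(i,t)\in I}\xi_{it}>\epsilon|I|+x\Big)\le e^{-s\epsilon|I|/2-sx}.$$

*Proof.* Put $\sigma^2=1-\rho^2$ and $y=(1-r^2)/\sigma^2$. Euler's transformation of (2.2) gives
$$L=\sigma^{-(n-2)}(1+\rho^2y)^{-(n-3/2)}F(\rho^2r^2),\qquad F(z)={}_2F_1\big(1-\tfrac n2,1-\tfrac n2;\tfrac12;z\big). \tag{A.1}$$
The series $F$ has non-negative coefficients. By Gauss's formula, on $[0,1]$,
$$1\le F\le F(1)=\sqrt\pi\,\Gamma(n-\tfrac32)/\Gamma(\tfrac{n-1}2)^2.$$

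Under $E_0$, the variable $1-r^2$ is Beta$(\frac{n-2}2,\frac12)$. On $\{r^2\le\frac12\}$ we have $L\le C\sigma^{n-1}$. Hence
$$E_0L^{1/2}\le C\sigma^{(n-1)/2}+C\sigma^{(n-2)/2}\int_0^\infty y^{(n-4)/2}(1+y/4)^{-(n-3/2)/2}\,dy\le C\sigma^{(n-2)/2}.$$
The integral converges because its integrand decays as $y^{-5/4}$.

Let $\zeta=w+(n-2)\log\sigma$. Then $\zeta\le C$ and $E_\rho e^{-\zeta/2}=\sigma^{-(n-2)/2}E_0L^{1/2}\le C$. Thus $\zeta$ is uniformly integrable under correlation $\rho$. By (A.1), the density of $y$ under this correlation converges to the probability density proportional to $y^{(n-4)/2}(1+y)^{-(n-3/2)}$. For this limit, $E\log(1+y)=\psi(n-\frac32)-\psi(\frac{n-1}2)$. Therefore $E_\rho\zeta\to\log\nu_n$. This proves (2.3), and (a) follows since $\chi\le\sup L$.

We now have $E_\rho e^{|w-D|/2}\le C$. For $|s|\le\frac12$, the power series gives $e^{sx}\le1+sx+4s^2e^{|x|/2}$. This proves the first part of (b). Expanding (2.2) shows that, under correlation $\gamma$, the variable $r^2$ is Beta$(\frac12+N,\frac{n-2}2)$, where $N$ is negative binomial with
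$$P(N=j)\propto\Gamma(\tfrac{n-1}2+j)\,\gamma^{2j}/j!.$$
Thus $r^2$, and with it $w$, is stochastically increasing in $|\gamma|$. This proves the second part.

For (c), the pairs $\{i,f_t(i)\}$ and $\{i',f_t(i')\}$ are uncorrelated unless $i'$ is within distance three of $i$ in the graph of $\boldsymbol\Gamma^t$. There are at most $k^3$ such $i'$, including $i$. Greedy coloring and normality divide $I$ into $k^3$ classes, within each of which the $\xi_{it}$ are independent. Hölder's inequality, as in [13], and (b) give
$$E\exp\Big(s\sum_I\xi_{it}\Big)\le\exp(Ck^3s^2|I|),\qquad 0\le s\le1/(2k^3).$$
Choose $s$ with $Ck^3s\le\epsilon/2$ and apply Markov's inequality. ∎

For a matching $M$ on a subset of $[p]$, in one treatment, put
$$L_M=\prod_{\{i,j\}\in M}L(r_{ij}),\qquad H_M=\prod_{\{i,j\}\in M}\big(L(r_{ij})-1\big).$$
For a tuple $J=(J_1,\dots,J_m)$ of matchings, $L_J$ and $H_J$ denote the products over treatments, and $|J|=\sum_t|J_t|$. Let $\operatorname{cyc}(M,M')$ count the cycles in the union of two matchings, with a common edge counted as a cycle of length two.

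**Lemma 2.** *(a) Both $E_0L_ML_{M'}$ and $|E_0H_MH_{M'}|$ are at most $\chi^{\operatorname{cyc}(M,M')}$. The latter is zero unless $M$ and $M'$ cover the same vertices.*

*(b) For any matching $M$ and any $x\ge1$, as $M'$ ranges over the perfect matchings of a set of size $2j$,*
$$\sum_{M'}x^{\operatorname{cyc}(M,M')}\le x(x+2)\cdots(x+2j-2).$$

*Proof.* The union consists of disjoint paths and even cycles. Integrating from one end, a path contributes one for the kernel $L$ and zero for the kernel $L-1$. A cycle of length $\ell$ contributes the trace of the $\ell$-th power of the corresponding integral operator. Both operators are self-adjoint contractions with squared Hilbert–Schmidt norm at most $\chi$, so this trace lies in $[0,\chi]$.

For (b), repeatedly choose the partner of the least unmatched vertex. When $2h$ vertices remain there are $2h-1$ choices, and at most one closes a cycle. ∎

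### A.2 Proof of Prop. 1

Suppose that $K/K^+\to\infty$. Set $e^B=(K/K^+)^{1/2}$ and choose $\rho_0$ with $\log L(\rho_0)=D-B$. If $i\notin Q_t$, Markov's inequality shows that $i$ exceeds the threshold in treatment $t$ with probability at most
$$a=pe^B/K=e^{-B}(q/p)^{1/m}.$$
If $i\in Q_t$, it fails to do so with probability at most $Ce^{-B/2}$, by Lemma 1(b). We count separately the variables in none, some and all of the sets $Q_t$, and obtain
$$E|\hat S\triangle S|\le pa^m+mqa+Cqe^{-B/2}=o(q).$$

Now suppose that $K\le AK^+$, and let a screen have risk $\delta$. A *star* consists of a center $i$ and distinct leaves $j_1,\dots,j_m$, with $\gamma^t_{ij_t}=\pm\rho$. Place $h=\lfloor q/2\rfloor$ disjoint stars uniformly at random. The resulting model lies in $\Theta^+$, and $S$ is the set of centers. By exchangeability, the last center is discovered with probability at least $1-\delta q/h\ge1-3\delta$.

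Condition on the first $h-1$ stars. Let $P_\theta$ be the law with only those stars present, and let $W$ be the set of unused variables, so $|W|\sim p$. Adding a random star centered at $i\in W$ has a likelihood ratio $Z_i$, relative to $P_\theta$, that satisfies
$$Z_i\le2\prod_{t=1}^m\frac1{|W|-1}\sum_{j\in W\setminus\{i\}}L(r^t_{ij}).$$
By Lemma 2(a), $E_\theta Z_i^2\le4(1+\chi/(|W|-1))^m\le C_Ap/q$. Also $\sum_{i\in W}P_\theta(i\in\hat S)\le\delta q$. By Cauchy–Schwarz, the last center is discovered with conditional probability
$$\frac1{|W|}\sum_{i\in W}E_\theta\big[Z_i\mathbf 1\{i\in\hat S\}\big]\le(2C_A\delta)^{1/2}.$$
Hence $1-3\delta\le(2C_A\delta)^{1/2}$, which bounds $\delta$ away from zero. ∎

### A.3 Proof of Prop. 2

Replacing $q$ by $q-1$ changes $K_*$ by a factor $1+o(1)$, so we may take $q$ even. We may also take $K=\lambda K_*$ for a fixed $\lambda\in(0,1)$. Then $K/q\to\infty$.

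Choose $\theta=(S,M_1,\dots,M_m)$ by taking $S$ uniform among the sets of size $q$, and the $M_t$ independent uniform perfect matchings of $S$. The density of the U-scores is $L_\theta=\prod_tL_{M_t}$. With $E_{\theta'}$ denoting an average over an independent copy $\theta'=(S',M_1',\dots,M_m')$, define
$$Z=E_{\theta'}L_{\theta'},\qquad Z_\eta=E_{\theta'}\big[L_{\theta'}\mathbf 1\{|S\cap S'|\ge\eta q\}\big].$$
We show that, for each fixed $\eta>0$, the quantity $Z_\eta$ is exponentially small in $q$ with probability tending to one.

*Step 1: counting overlaps.* A *pattern* $(A,J)$ consists of a set $A\subset S$ and matchings $J_t\subset M_t$ whose edges lie inside $A$. The pattern of $\theta'$ is $A=S\cap S'$, $J_t=M_t\cap M'_t$. A *defect* is a pair $(i,t)\in A\times[m]$ such that $J_t$ does not cover $i$. Write $v=|A|$. Treatment $t$ has $b_t=v-2|J_t|$ defects, and their total is $b=mv-2|J|$.

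Let $\kappa=\operatorname{cyc}(M_1,M_2)$. Lemma 2(b) gives $E3^\kappa\le q+1$, so $2^\kappa\le q^2$ with probability tending to one. Fix such a $\theta$.

The multigraph formed by $M_1,\dots,M_m$ has at most $\kappa$ components. Given the defects, delete the $M_t$-edge at $i$ for every defect $(i,t)$. At most $\kappa+b$ components remain. Every remaining edge that meets $A$ belongs to $J$, so $A$ is a union of these components. Since $A$ and the defects determine $J$,
$$\sum_{(A,J)}z^b\le2^\kappa(1+2z)^{mq}=e^{o(q)}\qquad\text{whenever }z\to0. \tag{A.2}$$

*Step 2: truncation.* Let $B=\frac18\log(K/q)\to\infty$ and fix $\delta>0$. Let $\mathcal E$ be the event that
$$L_J\le K^{|J|}e^{\delta q+Bb}\quad\text{for every pattern }(A,J).$$
The planted pairs are independent under $P_\theta$. Lemma 1(b) and (A.2) give
$$P_\theta(\mathcal E^c)\le e^{Cs^2q-s\delta q}\sum_{(A,J)}e^{-sBb}\to0$$
for a sufficiently small fixed $s>0$.

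If $\theta'$ has pattern $(A,J)$, bound its factor $L_J$ using $\mathcal E$ and apply Lemma 2(a) to the other factors. This gives
$$E_\theta[L_{\theta'}\mathbf 1_{\mathcal E}]\le K^{|J|}e^{\delta q+Bb}\prod_t\chi^{c_t},\qquad c_t=\operatorname{cyc}(M_t,M'_t\setminus J_t). \tag{A.3}$$

*Step 3: averaging over $\theta'$.* Write $(q)_v=q(q-1)\cdots(q-v+1)$. For $v\ge1$ put $G=(q)_v^{1/v}$, so that $q/e\le G\le q$. Then
$$P(S'\cap S=A)\le(q)_v/(p)_v\le\big(G/(p-q)\big)^v. \tag{A.4}$$
Given such an $S'$, the probability that $M'_t$ contains $j$ prescribed disjoint edges inside $A$ is
$$\frac1{(q-1)(q-3)\cdots(q-2j+1)}\le\Big(\frac q{(q)_{2j}}\Big)^{1/2}\le\sqrt q\,G^{-j}. \tag{A.5}$$
The last inequality uses $2j\le v$.

The cycles counted by $c_t$ have length at least four and lie on the $b_t$ defective vertices. They consist of a set $I$ of $u\le b_t/2$ edges of $M_t$ and a perfect matching $I'$ of the same $2u$ vertices. There are at most $2^{b_t/2}$ choices of $I$. Since $\operatorname{cyc}(I,I')\le u/2$, Lemmas 1(a) and 2(b) give, for each $I$,
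$$\sum_{I'}\chi^{\operatorname{cyc}(I,I')}\le(CK/q)^{u/2}\sum_{I'}q^{\operatorname{cyc}(I,I')}\le(CK/q)^{u/2}(2q)^u.$$
Apply (A.5) to $J_t\cup I'$ and use $2q/G\le2e$. This yields
$$E_{\theta'}\big[\chi^{c_t}\mathbf 1\{M_t\cap M_t'=J_t\}\,\big|\,S'\big]\le\sqrt q\,G^{-|J_t|}(CK/q)^{b_t/4}. \tag{A.6}$$

The $M_t'$ are independent given $S'$. Combine (A.3), (A.4) and (A.6), using $|J|=mv/2-b/2$ and $G\le q$, to obtain
$$E_\theta[Z_\eta\mathbf 1_{\mathcal E}]\le q^{m/2}e^{\delta q}\sum_{(A,J):\,v\ge\eta q}\Big(\frac{K^{m/2}G^{1-m/2}}{p-q}\Big)^v\big(Ce^B(q/K)^{1/4}\big)^b.$$
Because $m\ge2$ and $G\ge q/e$, the first bracket is at most $\lambda^{m/2}p/(p-q)$. The second is $C(q/K)^{1/8}$, which tends to zero. By (A.2) the bound is at most $e^{\delta q+o(q)}\lambda^{m\eta q/2}$. Choose $\delta$ small and apply Markov's inequality. Then $Z_\eta\le e^{-cq}$ with probability tending to one, for some $c>0$.

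*Step 4: the posterior.* Under the prior, the U-scores have density $Z$, so
$$P(Z\le1/q)=E_0[Z\mathbf 1\{Z\le1/q\}]\le1/q.$$
Thus $Z_\eta/Z\to0$ in probability. This ratio is the conditional probability that a posterior draw $\tilde S$ satisfies $|S\cap\tilde S|\ge\eta q$. As $\eta$ is arbitrary, the posterior probabilities $\pi_i=P(i\in S\mid\text{U-scores})$ satisfy
$$E\sum_i\pi_i^2=E|S\cap\tilde S|=o(q).$$
Since $\sum_i\pi_i=q$, every screen has
$$E|\hat S\triangle S|\ge E\sum_i\min(\pi_i,1-\pi_i)\ge E\sum_i\pi_i(1-\pi_i)=q-o(q).$$
Finally, $\sum_{i\in\hat S}\pi_i\le(|\hat S|\sum_i\pi_i^2)^{1/2}$ gives (3.1). ∎

### A.4 Proof of Prop. 3

Fix $\epsilon>0$ with $K\ge e^{2\epsilon}K_*$ for large $p$, and set
$$\tau=\log K_*+\epsilon,\qquad B=\tfrac1{12}\log\min(q,K/q)\to\infty.$$
For fixed $\eta>0$, we prove that two events have probability tending to one, uniformly over the relevant class:

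- (i) the set $S$, with any fixed choice of partner maps, is admissible;
- (ii) every admissible $T$ with $|T|\le q$ has $|T\setminus S|<\eta q$.

On these events $|\hat S|\ge|S|$, and hence $|\hat S\triangle S|<2\eta q$. Also $|\hat S\triangle S|\le2q$ always. Letting $\eta$ tend to zero sufficiently slowly then proves the proposition.

*Proof of (i).* In $\Theta_k$ we use $D-\tau\ge\epsilon$ and Lemma 1(c). A given $V\subset S$ violates (3.2) with probability at most $e^{-s\epsilon m|V|/2-sBc(V)}$. The set $V$ is determined by its loose links and the least vertex of each of its components: start from those vertices and follow all links that are not loose. Therefore
$$\sum_{V\subset S}e^{-sBc(V)}\le(1+e^{-sB})^{(m+1)q}=e^{o(q)}.$$
A union bound over $|V|\ge\eta q$ proves (i).

In $\Theta$, a violation implies $\sum_{i,t}(\xi_{it})_+>(D-\tau)m\eta q$. The left side has mean at most $Cq$ by Lemma 1(b). When $K/K_*\to\infty$ we have $D-\tau\to\infty$, so Markov's inequality proves (i).

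*Proof of (ii).* If (ii) fails, then $V=T\setminus S$ satisfies the inequality in (3.2). This set is disjoint from $S$, has size $\ell\in[\eta q,q]$, and carries maps $f_t:V\to V\cup S$. For fixed $V$ and $f$, the probability of the inequality is at most
$$e^{-m\ell\tau/2+Bc(V)/2}\prod_tE\prod_{i\in V}L\big(r^t_{if_t(i)}\big)^{1/2}. \tag{A.7}$$

Let $M_t$ be the matching formed by the mutual links in treatment $t$, and let $u_t$ be the number of loose links there. Every component of $M_1\cup M_2$ on $V$ is a cycle or contains the origin of a loose link. Hence
$$c(V)\le2\sum_tu_t+\operatorname{cyc}(M_1,M_2). \tag{A.8}$$

Fix $t$ and $M_t$, and write $u=u_t$. Suppose that the loose links form $y$ cycles. Each has length at least three, so $y\le u/3$. Bound one factor on each cycle by $(CK)^{1/2}$. The other loose links are acyclic, and their origins have independent uniform U-scores. Integrate these scores one at a time, always taking an origin with no remaining incoming link. Each integration gives at most $CK^{-1/2}$. Each mutual pair then contributes $E_0L=1$. Thus the $t$-th expectation in (A.7) is at most $(CK^{-1/2})^uK^y$, whatever the U-scores in $S$ may be.

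To sum over the targets of the loose links, first choose the vertices that lie on cycles, in at most $2^u$ ways. If there are $a$ of them, their permutations weighted by $q^y$ sum to at most $q(q+1)\cdots(q+a-1)\le(2q)^a$. Each other link has at most $2q$ targets. So $\sum_{f_t}q^y\le(4q)^u$. Including the factor $e^{Bu}$ from (A.8), the sum over targets is at most
$$(Ce^BK^{-1/2})^u(K/q)^{u/3}(4q)^u=(z\sqrt q)^u,\qquad z=4Ce^B(q/K)^{1/6}\to0.$$

Next sum over $M_t$. By Stirling's formula, a set of $j\le\ell$ vertices has at most $C(\ell/e)^{j/2}$ perfect matchings. Since $\ell\ge\eta q$, each treatment contributes at most
$$C\sum_u\binom\ell u(\ell/e)^{(\ell-u)/2}(z\sqrt q)^u=C(\ell/e)^{\ell/2}\big(1+z\sqrt{eq/\ell}\big)^\ell=(\ell/e)^{\ell/2}e^{o(q)}.$$
There remains the factor $x^{\operatorname{cyc}(M_1,M_2)}$ from (A.8), where $x=e^{B/2}\le q^{1/24}$. By Lemma 2(b), it multiplies the sum over $M_2$ by at most
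$$\prod_{0\le h<q/2}\frac{x+2h}{1+2h}\le e^{x(1+\log q)}=e^{o(q)}.$$

Finally, there are at most $(ep/\ell)^\ell$ choices of $V$. The probability that (ii) fails is therefore at most
$$e^{o(q)}\sum_{\eta q\le\ell\le q}\big[p(\ell/e)^{m/2-1}e^{-m\tau/2}\big]^\ell\le q\,e^{o(q)-m\epsilon\eta q/2}\to0.\qquad∎$$

### A.5 Proof of Prop. 4

*Computation.* A walk repeats a variable within its first $p$ steps, and prefixes of viable walks are viable. Fix the starting variable, the type, and the variable $x$ that is to be repeated. After each step, for each endpoint and each number of visits to $x$ up to two, store the largest partial sum of a viable walk. An update costs $O(p^2)$. There are $p$ steps and $2p^2$ choices, so the total is $O(p^5)$.

*False discoveries.* Suppose that $i\notin S$ is reported. Stop each of its two walks when it first enters $S$ or repeats a variable. Every step then starts outside $S$.

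Suppose first that one of the walks stops at a repetition, after $\ell\ge2$ steps. Including the choices of $i$ and the type, there are at most $2(\ell-1)p^\ell$ such walks. The product of the likelihood ratios along any one of them has mean one. Indeed, because the treatments alternate, the U-score at the origin of the last step occurs in no other factor and can be integrated out. The remaining steps involve disjoint pairs of U-scores, each containing an independent uniform score. By Markov's inequality the walk is viable with probability at most $e^{B-\ell\tau}$. This case contributes at most
$$2e^B\sum_{\ell\ge2}(\ell-1)\lambda^\ell=\frac{2e^B\lambda^2}{(1-\lambda)^2}.$$

Otherwise both walks reach $S$ without a repetition. Shorten the second by stopping it at the first positive time that it meets $S$ or the first walk. For lengths $\ell,\ell'\ge1$ there are at most $p^{\ell+\ell'-1}q(q+\ell)$ resulting pairs of walks. The product of all their likelihood ratios again has mean one. To see this, integrate first the U-score at the origin of the second walk's last step, which occurs nowhere else. The remaining pairs of U-scores are disjoint. Using $q+\ell\le2q\ell$, this case contributes at most
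$$\frac{2q^2e^{2B}}p\sum_{\ell,\ell'\ge1}\ell\lambda^{\ell+\ell'}=\frac{2q^2e^{2B}\lambda^2}{p(1-\lambda)^3}.$$
The two bounds prove (4.1).

*Part 1.* Fix $\epsilon>0$ with $K\ge e^{2\epsilon}p$ for large $p$. Set $\tau=\log p+\epsilon$ and $B=\frac14\log\min(q,p/q)$. Then (4.1) is $o(q)$.

From $i\in S$, follow the partner maps alternately until the first repetition. The links used are distinct. By Lemma 1(c), for either type, this walk fails to be viable with probability at most $\sum_{j\ge1}e^{-s\epsilon j/2-sB}\to0$. Hence $E|S\setminus\hat S|=o(q)$.

*Part 2.* Set $B=0$ and $e^\tau=\sqrt{pK}$. Then $\lambda\to0$, and (4.1) is $o(1+q^2/p)$. This proves the assertions about false discoveries.

In treatment $t$, the graph on $S$ with edges $|\gamma^t_{ij}|\ge\rho$ has no isolated vertex. A minimal edge cover partitions it into stars with at least two vertices each. Let $f_t$ permute the vertices of each star cyclically. The triangle inequality for angles between lines gives $|\gamma^t_{if_t(i)}|\ge\rho'=2\rho^2-1$. Since $1-\rho'^2\asymp1-\rho^2$, relations (A.1) and (2.3) show that replacing $\rho$ by $\rho'$ changes $\log L$ and $D$ by at most $C$. Lemma 1(b), applied at $\rho'$, therefore gives $E(\xi_{it})_+\le C$ for these maps.

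The map $(i,t)\mapsto(f_t(i),3-t)$ permutes $S\times\{1,2\}$. We use the maximal ergodic inequality for a permutation of a finite set. It states that, for a function $\phi\ge0$, at most $a^{-1}\sum\phi$ points have an initial orbit segment on which the average of $\phi$ exceeds $a$. Apply it with $\phi(i,t)=(\xi_{it})_+$ and $a=D-\tau=\frac12\log(K/p)$. Every other point starts a walk that is viable at all lengths, and such a walk eventually repeats a variable. Thus
$$E|S\setminus\hat S|\le C|S|/\log(K/p)=o(q).\qquad∎$$

### A.6 Proof of Prop. 5

We may take $K=p^{1-\epsilon}$ and assume that the supremum in the statement is at most one. The triangle inequality then gives
$$E\sum_ig_i^2\le4q\quad\text{throughout }\Theta_2. \tag{A.9}$$

*The prior.* Let $h=\lceil q/\sqrt p\rceil$ and $q_0=2\lfloor q/(2h)\rfloor$. Then $hq_0=(1-o(1))q$, $hq_0\le q$, and
$$\tfrac13\min(q,\sqrt p)\le q_0\le\sqrt p.$$
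Take $m$ independent uniform perfect matchings on $q_0$ vertices. Let $\mathcal G$ be the event that every set of $v\le\Delta:=c_0q_0$ vertices spans at most $(1+\epsilon)v$ edges, counted with multiplicity. Here $c_0\le\frac12$ is a small constant depending on $m$ and $\epsilon$.

Any $a$ prescribed edges inside such a set, with prescribed treatments, are all present with probability at most $(2/q_0)^a$. Taking $a=\lfloor(1+\epsilon)v\rfloor+1$, the probability of a violation of size $v$ is at most
$$\binom{q_0}v\binom{m\binom v2}a\Big(\frac2{q_0}\Big)^a\le\Big(\frac{eq_0}v\Big)^v\Big(\frac{emv}{q_0}\Big)^{(1+\epsilon)v}\le4^{-v}$$
when $c_0$ is small enough. Thus $P(\mathcal G)\ge\frac12$.

Call this structure, conditioned on $\mathcal G$, a *module*. Place $h$ independent modules on uniformly random disjoint subsets of $[p]$, and let $S$ be their union. Set $c=c_0/3$, so that the $g_i$ have order at most $\Delta$. It suffices to prove $E\sum_{i\in S}g_i=o(q)$.

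*Adding the last module.* Condition on the first $h-1$ modules. Let $P_\theta$ be the law with only those modules present, and let $W$ be the set of unused variables, with $p'=|W|\sim p$. For $i\in W$, adding a module conditioned to contain $i$ has likelihood ratio
$$Z_i=\sum_J\pi_i(J)H_J.$$
Here $J$ ranges over tuples of matchings in $W$, and $\pi_i(J)$ is the probability that the module contains $J$.

If $J$ covers more than $\Delta$ variables, each summand of $g_i$ omits one of them. Integrating that variable shows that $E_\theta H_Jg_i=0$. Hence $E_\theta Z_ig_i=E_\theta Z_i^\Delta g_i$, where $Z_i^\Delta$ retains only the terms that cover at most $\Delta$ variables.

Suppose that a non-empty $J$ has $a$ edges and covers a set $V$ of size $v\le\Delta$. Then $\pi_i(J)=0$ unless $v/2\le a\le(1+\epsilon)v$, and in all cases
$$\pi_i(J)\le2(q_0/p')^{|V\setminus\{i\}|}(2/q_0)^a.$$
By Lemma 2(a), two tuples are orthogonal unless they cover the same set in each treatment. Given $V$, there are at most $2^{mv}$ choices of these sets. For each choice, Lemma 2 bounds the sum of $|E_0H_JH_{J'}|$ by $v^a(\chi+v)^a\le(CvK)^a$, since $v\le\sqrt p\le K$. Moreover,
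$$\sum_{|V|=v}(q_0/p')^{2|V\setminus\{i\}|}\le\frac{(q_0^2/p')^v}{v!}\Big(1+\frac{vp'}{q_0^2}\Big)\le\frac p{q_0^2}\Big(\frac{Cq_0^2}{vp}\Big)^v.$$
Writing $x_v=q_0^2/v\in[1,p]$, we obtain
$$E_\theta(Z_i^\Delta)^2\le1+\frac p{q_0^2}\sum_{2\le v\le\Delta}C^v\max_{v/2\le a\le(1+\epsilon)v}\Big(\frac{x_v}p\Big)^v\Big(\frac K{x_v}\Big)^a.$$
The maximum over real $a$ occurs at an endpoint. The two endpoint values are
$$\big(\sqrt{x_vK}/p\big)^v\le p^{-\epsilon v/2}\qquad\text{and}\qquad\big(K^{1+\epsilon}x_v^{-\epsilon}/p\big)^v\le p^{-\epsilon^2v}.$$
Therefore $E_\theta(Z_i^\Delta)^2\le1+o(p/q_0^2)=o(p/q)$, uniformly in $i$ and $\theta$.

*Conclusion.* Exchangeability of the modules, Cauchy–Schwarz and (A.9) give
$$E\sum_{i\in S}g_i=\frac{hq_0}{p'}\,E\sum_{i\in W}E_\theta[Z_i^\Delta g_i]\le\frac q{p'}\big(p\cdot o(p/q)\big)^{1/2}(4q)^{1/2}=o(q).$$
Thus $E\sum_i(g_i-\mathbf 1\{i\in S\})^2\ge hq_0-o(q)=(1-o(1))q$. ∎
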